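\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\SSE}{\mathit{SSE}}
\newcommand{\Acc}{\mathit{Acc}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]

\title{Keep the old means: A short proof of the utility bound\\
for private median splits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private regression tree differs from its exact counterpart in two ways: its splits are displaced, and its leaf means are noisy. Consul and Williamson bounded the combined cost for a median split, using a sensitivity analysis of the sum of squared errors. We give a one-paragraph proof that needs no such analysis. We evaluate the displaced split at the means of the exact split, so that only the points which change sides contribute. The proof covers both odd and even sample sizes, and roughly halves the term due to the displacement. The same comparison also repairs the companion bound for classification, which we show is false as originally stated.
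\end{abstract}

\section{Introduction}

Decision trees predict by aggregating the training data that fall in each leaf. When those data are sensitive, the aggregates are released with noise, and a leaf with few points then predicts poorly. The differentially private median (DiPriMe) forests of \citet{consul} address this by splitting each node near a median.

The main utility guarantee for this method is Theorem~1 of that paper. It bounds the extra squared error caused by privatizing a median split, in terms of the occupancy of the smaller leaf. Most of its proof is spent on one difficulty: moving the split moves both leaf means, and so changes the residual of every data point.

We observe that this difficulty can be avoided. A leaf's own mean fits it at least as well as any other constant, so for an upper bound we may leave the means where they were. The only residuals that then change belong to the points between the two cuts, and it remains to count them. The optimality of the mean and the cost of the noise both come from a single textbook identity.

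We recall the two mechanisms involved in Sec.~\ref{sec:bg}. In Sec.~\ref{sec:model} we state the main theorem and its companions, and compare our argument with earlier ones. Sec.~\ref{sec:examples} gives two examples. The proof of the main theorem is Appendix~\ref{app:reg}, and it relies on no other result.

\section{Differential Privacy}\label{sec:bg}

A randomized algorithm is $\epsilon$-differentially private if changing one record multiplies the probability of any set of outputs by at most $e^{\epsilon}$. We need only the output distributions of two standard mechanisms.

\paragraph{Laplace mechanism \citep{dwork}}
This adds $\mathrm{Laplace}(0,b)$ noise to a numerical query. The noise has density $e^{-|z|/b}/(2b)$ and second moment $2b^2$.

\paragraph{Exponential mechanism \citep[EM,][]{mcsherry}}
Given a score $q$ of sensitivity~$1$ on an interval, this draws a point $r$ with density proportional to $e^{\epsilon q(r)/2}$.

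\section{Differentially private median splits}\label{sec:model}

Let $D$ consist of $N\ge2$ points $(x_i,y_i)$, sorted by the splitting attribute so that $x_1\le\dots\le x_N$. All errors and accuracies are measured on $D$. We use the setting of \citet{consul} throughout.

\paragraph{Leaf parameters}
In regression we assume $|y_i|\le B$. A leaf with $n$ points and mean target $\bar y$ predicts $\bar y+Z$, where $Z\sim\mathrm{Laplace}\bigl(0,2B/(n\epsilon_\ell)\bigr)$. In classification we assume $y_i\in\{0,1\}$. Each class count receives independent $\mathrm{Laplace}(0,1/\epsilon_\ell)$ noise and is clipped below at zero. The larger count gives the prediction, and a fair coin breaks ties.

\paragraph{Splits}
The exact median split $D_L,D_R$ sends the first $k_0=\lfloor N/2\rfloor$ points to the left. The randomized split $\widetilde D_L,\widetilde D_R$ sends the first $k$ points to the left, where $k$ may have any distribution. For $0<t<N/2$, put
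\[
  \zeta_t=\Pr\bigl(\min\{k,N-k\}\le t\bigr).
\]
DiPriMe draws a threshold $r$ from the range $[x_L,x_U]$ of the attribute by EM, with budget $\epsilon_s$ and score $q(r)=-|2k-N|$, where $k=\#\{i:x_i<r\}$.

\subsection{Utility analysis}

As in the original proofs, $\E$ averages over the leaf noise for a fixed split, and ``with probability'' refers to the choice of split. We begin with the main theorem.

\begin{theorem}[Regression]\label{thm:reg}
Write $\SSE$ for the sum of squared errors of the median split with exact means, and $\widetilde{\SSE}$ for that of the randomized split with noisy means. For every $0<t<N/2$, with probability at least $1-\zeta_t$,
\begin{equation}\label{eq:main}
  \E[\widetilde{\SSE}]-\SSE
  \;\le\;4B^2|k-k_0|+\frac{16B^2}{\epsilon_\ell^2t}
  \;\le\;4B^2N-8B^2t+\frac{16B^2}{\epsilon_\ell^2t}.
\end{equation}
\end{theorem}

The outer inequality is Theorem~1 of \citet{consul}. The middle expression is sharper: for even $N$ and $t<k<N-t$, its first term is less than $2B^2N-4B^2t$.

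Keeping the old majority labels in place of the old means gives a bound for classification. Let $\varphi(u)=(2+u)e^{-u}/4$, and call the fraction of a leaf belonging to its majority class its \emph{purity}.

\begin{theorem}[Classification]\label{thm:class}
Write $\Acc$ for the accuracy of the median split with exact counts, and $\widetilde{\Acc}$ for that of the randomized split with noisy counts. Let $\theta_m$ be the smaller of the purities of $\widetilde D_L$ and $\widetilde D_R$. For every $0<t<N/2$, with probability at least $1-\zeta_t$,
\[
  \Acc-\E[\widetilde{\Acc}]
  \le\frac{|k-k_0|}{N}+\varphi\bigl(\epsilon_\ell t(2\theta_m-1)\bigr).
\]
The term $|k-k_0|/N$ may be dropped if $\Acc$ is instead computed from exact counts on the randomized split.
\end{theorem}

Theorem~2 of \citet{consul} omits this term while keeping the median split as the baseline, and Sec.~\ref{sec:examples} gives a counterexample to that statement. What their proof establishes is the last sentence of Thm~\ref{thm:class}.

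For completeness we include their estimate of $\zeta_t$ and its corollary. Here the argument is theirs, and we claim no simplification.

\begin{theorem}\label{thm:occ}
Let $R=x_U-x_L$, $0<t<N/2$ and $s=\lfloor t\rfloor$. Suppose that the central points $x_{s+1},\dots,x_{N-s}$ span a length of at least $d\ge0$. Then the EM split satisfies
\[
  1-\zeta_t\ge\frac{d}{Re^{-\epsilon_s}+d(1-e^{-\epsilon_s})}.
\]
\end{theorem}

\begin{corollary}\label{cor:rand}
For every $0<t<N/2$, the value of $\zeta_t$ under EM is at most its value under a uniformly random threshold.
\end{corollary}

\subsection{Related work}

The only earlier proof of the regression bound that we know of is that of \citet{consul}, which is written for even $N$. It expands the squared error of a leaf before and after deleting $\delta$ points, rearranges the difference into three terms, and estimates each term to obtain the two-sided bound $4B^2\delta$. It applies this bound to both leaves, and then adds the noise by means of identity~\eqref{eq:id} below. We keep that last step, and note that the same identity makes the sensitivity calculation unnecessary. A point that changes sides is then charged once, where the original proof charges it in both leaves. Another route would be to move the points one at a time and sum the exact update formulas familiar from $k$-means \citep[see, e.g.,][]{kalczynski}. Our proof needs neither these formulas nor an induction.

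The comparison we use is standard in clustering. The optimality of the mean underlies the algorithm of \citet{lloyd}. The closest precedent is due to \citet{dasgupta}, who bound the cost of a threshold tree by keeping the centers of a reference clustering and paying for the reassigned points. Our contribution is to notice that this device gives the private median bound directly. The function $\varphi$ is also not new: before its use by Consul and Williamson, it appeared in the analysis of noisy voting by \citet[Lemma~4]{papernot}.

\citet{bojarski} prove utility guarantees for private forests whose splits ignore the data. More recently, \citet{lebeda} reported privacy issues in a number of forests with data-dependent splits, including that of Consul and Williamson. Our results concern only the utility of the distributions specified above, and neither use nor assert a privacy guarantee for the full algorithm.

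\section{Examples}\label{sec:examples}

\subsection{Regression}

Let $N=2n$ with $n\ge3$, and set $y_i=-B$ for $i\le n$ and $y_i=B$ otherwise, so that $\SSE=0$. For $k=n+1$ and $t=n-2$,
\[
  \E[\widetilde{\SSE}]
  =4B^2\,\frac{n}{n+1}
  +\frac{8B^2}{\epsilon_\ell^2}\Bigl(\frac1{n+1}+\frac1{n-1}\Bigr).
\]
As $n\to\infty$, each term is asymptotic to its counterpart in the middle of~\eqref{eq:main}. Either term can be made dominant by the choice of $\epsilon_\ell$, so neither constant in that expression can be lowered.

\subsection{Classification}

Fix any $\epsilon_\ell,\epsilon_s>0$. Let $N=4n$ and $t=n-1$, and label the first $2n$ points $0$ and the rest $1$, so that $\Acc=1$. If $k=n$, the right leaf contains $n$ zeros and $2n$ ones, and hence $\Acc-\E[\widetilde{\Acc}]\ge1/4$. Every leaf of either split has purity at least $2/3$. The originally stated bound is therefore at most $\varphi(\epsilon_\ell(n-1)/3)$, which is less than $1/4$ for large $n$.

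This failure occurs for EM itself. Fix such an $n$, and place the first $n$ covariates near $x_L$ and the others near $x_U$. As the two clusters shrink to the endpoints, $\Pr(k=n)\to1$. Once this probability exceeds $1/2$, the stated bound holds with probability less than $1/2$, although $1-\zeta_t>1/2$.

\section{Discussion}

Bounding the cost of a displaced split does not require tracking how the leaf means move. It is enough to count the points that change leaves. The argument for the first inequality in~\eqref{eq:main} is also not tied to a single split. Given two trees with matched, nonempty leaves that route $M$ points differently, it bounds the expected excess squared error by $4B^2M+\sum_j 8B^2/(\epsilon_\ell^2n_j)$, where the $n_j$ are the leaf sizes of the noisy tree.

\appendix
\section{Proofs}

\subsection{Theorem~\ref{thm:reg}: Reusing the means of the median split}\label{app:reg}

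\begin{proof}
With probability $1-\zeta_t$ we have $t<k<N-t$; fix such a $k$. Consider a leaf of the randomized split, with $n>t$ points and mean $\bar y$. Since $\sum(y_i-\bar y)=0$ over the leaf, every real $c$ satisfies
\begin{equation}\label{eq:id}
  \sum(y_i-c)^2=\sum(y_i-\bar y)^2+n(c-\bar y)^2 .
\end{equation}
So the error of the prediction $\bar y+Z$ exceeds that of \emph{any} constant prediction by at most $nZ^2$, and
\[
  \E[nZ^2]=\frac{8B^2}{\epsilon_\ell^2n}\le\frac{8B^2}{\epsilon_\ell^2t}.
\]
Take as constants the mean of $D_L$ on $\widetilde D_L$ and the mean of $D_R$ on $\widetilde D_R$. Every point then has the same error as in $\SSE$, except for the $|k-k_0|$ points between the two cuts. Each of those has squared error at most $4B^2$, because targets and means lie in $[-B,B]$. Adding the noise terms of the two leaves gives the first inequality in~\eqref{eq:main}. The second holds because $k_0$ is a nearest integer to $N/2$, so that $|k-k_0|\le2\,|k-N/2|<N-2t$.
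\end{proof}

\subsection{Theorem~\ref{thm:class}: Reusing the labels of the median split}

\begin{proof}
Again fix $t<k<N-t$. Using the majority labels of $D_L,D_R$ on $\widetilde D_L,\widetilde D_R$ changes at most $|k-k_0|$ predictions, and the new leaves' own majority labels do at least as well. Moving the split therefore costs at most $|k-k_0|/N$ in accuracy.

It remains to bound the cost of the noise. Consider a new leaf with class counts $a\ge b$, so that $a-b\ge t(2\theta_m-1)$. Clipping matters only when both noisy counts are negative. Given that event, the unclipped counts are independent with the same density $\epsilon_\ell e^{\epsilon_\ell x}$ on $x<0$, so comparing them is already a fair coin toss. We may thus ignore the clipping.

The difference of two independent $\mathrm{Laplace}(0,1)$ variables has density
\[
  \frac14\int_{-\infty}^{\infty}e^{-|x|-|z-x|}\,dx=\frac{1+z}{4}\,e^{-z}
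  \qquad(z\ge0),
\]
so it exceeds $u\ge0$ with probability $\varphi(u)$. In particular, $\varphi$ is decreasing on $[0,\infty)$. The leaf therefore departs from its majority label with probability
\[
  \varphi\bigl(\epsilon_\ell(a-b)\bigr)\le\varphi\bigl(\epsilon_\ell t(2\theta_m-1)\bigr).
\]
Such a departure costs at most $(a+b)/N$ in accuracy, and these fractions sum to~$1$ over the two leaves. Both assertions follow.
\end{proof}

\subsection{Theorem~\ref{thm:occ} and Corollary~\ref{cor:rand}: Balanced thresholds carry more weight}

\begin{proof}
Since $q(r)=2\min\{k,N-k\}-N$, EM gives the threshold $r$ a weight proportional to $e^{\epsilon_s\min\{k,N-k\}}$. Let $G$ be the set of thresholds with $\min\{k,N-k\}\ge s+1$, and let $g$ be its length. It contains $(x_{s+1},x_{N-s})$, so $g\ge d$. The weight is at least $e^{\epsilon_s(s+1)}$ on $G$ and at most $e^{\epsilon_ss}$ elsewhere. Hence
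\[
  1-\zeta_t=\Pr(r\in G)\ge\frac{g}{g+(R-g)e^{-\epsilon_s}}.
\]
The right side increases with $g$, which proves the theorem. It is also at least $g/R$, the probability of $G$ under a uniform threshold, which proves the corollary.
\end{proof}

\end{document}
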